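\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\myParagraph}[1]{{\bf #1.}}
\newcommand{\leg}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\lbar}{\bar\lambda}
\newcommand{\vmin}{v_{\mathrm m}}
\newcommand{\dmax}{d_{\mathrm M}}

\title{The Price of Clock Errors for Confidence in Trust-based Resilient Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the resilient consensus protocol of Ballotta and Yemini, agents are anchored to their initial states by a confidence parameter that they all read from one clock.
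We determine how far any design of this parameter can go when the agents' clocks may disagree by up to $\Delta\ge1$ rounds.
Fix a strongly connected network of at least two legitimate agents, states in $[-\eta,\eta]$, and i.i.d.\ trust observations on each link that are informative but fallible.
We prove that the least time after which the deviation from nominal consensus stays within $\epsilon$ with probability $1-\delta$, over all deterministic schedules shared by the agents, is asymptotic to
$J^{-1}\ln(1/\delta)+2\eta C_\Delta/\epsilon$ as $\epsilon,\delta\to0$.
Here $J$ is the misclassification exponent and $C_\Delta>0$ is an explicit constant.
With a perfect clock, the second term is only logarithmic in $1/\epsilon$.
The lower bound lets the clock errors vary with time, but constant offsets suffice for nonincreasing schedules.
It is attained by an observation window followed by the decay $2/t$, suitably stopped.
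A window alone and an exponential decay with fixed initial value are both suboptimal by an unbounded factor.
\end{abstract}

\section{Introduction}

A few agents that transmit false data can steer a consensus protocol to a wrong value.
Defenses that inspect only the data need highly connected networks~\cite{leblanc}.
Yemini, Nedi\'c, Goldsmith, and Gil~\cite{yemini} removed this requirement by using stochastic \emph{trust} observations from the physical channel.
Their agents collect observations during an initial window, and then average the states of the neighbors they trust.

Ballotta and Yemini~\cite{source} replaced the window with a \emph{confidence} parameter $\lambda_t=c\e^{-\gamma t}$, which ties each agent to its initial state as in the Friedkin--Johnsen model~\cite{fj}.
They proved convergence and an upper bound on the deviation from the nominal consensus.
The follow-up~\cite{journal} improves this bound and studies the convergence speed.
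It also notes that the window is the special case where $\lambda_t$ is a step function, and lists the need for accurate synchronization among the drawbacks of the window.

However, both papers assume that all agents use the same value of $\lambda_t$ in every round, which is itself a synchronization requirement.
Clocks cannot be aligned exactly when message delays are uncertain~\cite{lundelius}, and a start command takes time to cross a network.
The closest result we know is~\cite[Proposition~3]{diminishing}, which exhibits agent-dependent vanishing parameters that miss the nominal consensus.
It leaves open how well the \emph{best} schedule can do.
Step sizes read from local clocks are also classical in stochastic approximation~\cite{borkar}, where the concern is convergence.

In this paper, we find the best achievable performance when clocks disagree by at most $\Delta\ge1$ rounds.
On a fixed network satisfying Assumptions~\ref{ass:net} and~\ref{ass:trust} below, the optimal time to reach and keep accuracy $\epsilon$ with probability $1-\delta$ is
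\begin{equation}\label{eq:main}
T^*(\epsilon,\delta)=(1+o(1))\left(\frac{\ln(1/\delta)}{J}+\frac{2\eta C_\Delta}{\epsilon}\right)
\end{equation}
as $\epsilon,\delta\to0$.
The optimum is over all deterministic schedules shared by the agents, monotone or not, against clock errors that may vary with time.
For nonincreasing schedules, such as those in~\cite{yemini,source}, constant offsets give the same formula.
With a perfect clock, a window needs only $O(\ln(1/\delta)+\ln(1/\epsilon))$ rounds, so one round of clock error makes the dependence on $\epsilon$ exponentially worse.
The order $1/\epsilon$ persists, for time-varying errors, even if every agent has its own schedule.

The result confirms that a gradual release of the anchor is better than a window, whose worst-case deviation under clock errors does not vanish however long it lasts.
It also identifies $2/t$ as an optimal profile.
The update rule is a Halpern iteration~\cite{halpern}, and this profile was used for such iterations in~\cite{sabach} to obtain convergence rates in optimization.
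What is new here is its optimality under clock errors, including the constant.
Our lower bounds concern the update rule of~\cite{source}.
They do not cover protocols that exchange time stamps or keep further variables, such as~\cite{hadjicostis}.

Section~\ref{sec:setup} gives the model.
Section~\ref{sec:analysis} bounds the time lost to trust errors and to clock errors, constructs a matching schedule, and derives~\eqref{eq:main}.
Section~\ref{sec:examples} evaluates the earlier designs and two networks.

\section{Setup}\label{sec:setup}

\subsection{System Model}

\myParagraph{Network}
We follow~\cite{source}.
The legitimate agents form a set $\leg$ of size $L$, and all other agents, if any, are malicious.
In each round, agent $i\in\leg$ receives the states of a fixed set $\mathcal N_i$ of at most $\dmax$ other agents.
The vector $x_t\in\mathbb R^L$ stacks the legitimate states.

\begin{ass}[Network and states]\label{ass:net}
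The graph induced by $\leg$ is strongly connected and $L\ge2$.
Initial states and malicious messages lie in $[-\eta,\eta]$.
\end{ass}

\myParagraph{Consensus Task}
The nominal matrix $W$ is stochastic, and its row $i$ is uniform on $(\mathcal N_i\cap\leg)\cup\{i\}$.
Let $v>0$ be the stochastic vector with $v^\top W=v^\top$, and let $\vmin\doteq\min_iv_i$.
The nominal consensus value is $x^*\doteq v^\top x_0$.

\myParagraph{Trust}
In round $t$, agent $i\in\leg$ observes $\alpha_{ij}(t)\in[0,1]$ for each $j\in\mathcal N_i$.
It trusts $j$ if $\sum_{s=0}^t(\alpha_{ij}(s)-1/2)\ge0$.
The weights $w_{ij}(t)$ are uniform over $i$ and the neighbors it trusts.

\begin{ass}[Informative but fallible observations]\label{ass:trust}
Observations are independent across links and i.i.d.\ in time.
Their mean is above $1/2$ for legitimate senders and below $1/2$ for malicious ones.
On each link, both $\alpha_{ij}(t)>1/2$ and $\alpha_{ij}(t)<1/2$ have positive probability.
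\end{ass}

The misclassification exponent is
\[
J\doteq\min_{i\in\leg,\,j\in\mathcal N_i}\Big(-\ln\inf_{y\in\mathbb R}\mathbb E\big[\e^{y(\alpha_{ij}(0)-1/2)}\big]\Big)\in(0,\infty).
\]
Set $T_\delta\doteq\ln(1/\delta)/J$.
By the Chernoff bound, a link is misclassified in round $t$ with probability at most $\e^{-J(t+1)}$.
Hence there is an integer $T_0=T_\delta+O(1)$ such that
\begin{equation}\label{eq:T0}
\pr{\text{some link is misclassified in a round }t\ge T_0}\le\delta.
\end{equation}

\subsection{Resilient Consensus Protocol and Problem Formulation}

\myParagraph{Confidence and Clocks}
A \emph{schedule} is any deterministic sequence $\lambda_t\in[0,1]$, $t\ge0$.
Fix an integer $\Delta\ge1$.
The clock of agent $i$ is a nondecreasing integer sequence with $t\le\theta_i(t)\le t+\Delta$.
The agent runs
\begin{equation}\label{eq:res}\tag{RES}
x^i_{t+1}=\lambda_{\theta_i(t)}x^i_0+(1-\lambda_{\theta_i(t)})\sum_{j\in\mathcal N_i\cup\{i\}}w_{ij}(t)x^j_t.
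\end{equation}
\emph{Exact clocks}, $\theta_i(t)=t$, give the protocol of~\cite{source}.
The clocks have \emph{constant offsets} if $\theta_i(t)-t$ does not depend on $t$.
For instance, constant offsets and a schedule that begins with $\Delta$ ones describe agents that hold their initial states until a start command reaches them.

\begin{definition}[Settling time]
A schedule is \emph{$(\epsilon,\delta)$-settled at $T$} if, for all clocks, initial states, and malicious messages,
\[
\pr{|x^i_t-x^*|\le\epsilon\ \text{ for all }i\in\leg,\ t\ge T}\ge1-\delta.
\]
We denote by $T^*(\epsilon,\delta)$ the least $T$ at which some schedule is $(\epsilon,\delta)$-settled.
\end{definition}

The schedule may depend on $\epsilon$, $\delta$, $\Delta$, the network, and the trust statistics.
It need not be monotone, summable, or vanishing.

\myParagraph{The Constant $C_\Delta$}
Let $P\doteq I-\one v^\top$, and let $Z\doteq\sum_{k\ge0}W^kP$ be the deviation matrix of $W$.
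Throughout, $A$ ranges over the nonempty proper subsets of $\leg$, $\one_A$ is its indicator vector, and $v(A)\doteq v^\top\one_A$.
Put
\[
\kappa_A\doteq v(A)(1-v(A)),\qquad z_A\doteq\max_i[Z\one_A]_i,
\]
and let $\kappa\doteq\max_A\kappa_A$ and $z\doteq\max_Az_A$.
We have $z_A>0$, because $v^\top Z=0$ and $(I-W)Z\one_A=P\one_A\ne0$.
For $q>0$ and $r\ge0$, define
\begin{align*}
G(q,r)&\doteq\max_A\,(\Delta\kappa_Aq+z_Ar),\\
\tau(q,r)&\doteq\begin{cases}4/(q+r)&\text{if }r\le q,\\ (2+\ln(r/q))/r&\text{if }r\ge q,\end{cases}\\
C_\Delta&\doteq\inf_{q>0,\,r\ge0}\tau(q,r)\,G(q,r).
\end{align*}
In the analysis, $r$ is the current value of the schedule and $q$ is its discounted past variation.
Then $G$ is the resulting deviation, and $\tau$ is the time needed to reach the pair $(q,r)$.

\section{Performance Analysis}\label{sec:analysis}

We map $[-\eta,\eta]$ affinely onto $[0,1]$, so that the required accuracy becomes $\nu\doteq\epsilon/(2\eta)$.
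Norms are maximum norms.
Assumptions~\ref{ass:net} and~\ref{ass:trust} hold throughout, and constants may depend on the network, the trust statistics, and $\Delta$.
For a schedule, define
\begin{gather*}
\lbar_t\doteq\max_{t\le k\le t+\Delta}\lambda_k,\qquad
\omega_t\doteq\lbar_t-\min_{t\le k\le t+\Delta}\lambda_k,\\
\ell_t\doteq\frac1\Delta\sum_{k=t}^{t+\Delta-1}\lambda_k,\qquad
\Pi(s,t)\doteq\prod_{k=s}^{t-1}(1-\lbar_k).
\end{gather*}
Empty products equal one. Note that
\begin{equation}\label{eq:var}
|\lambda_{t+1}-\lambda_t|\le\omega_t,\qquad|\ell_{t+1}-\ell_t|\le\omega_t/\Delta.
\end{equation}

\subsection{Deviation without Misclassifications}

Let $\Lambda_t\doteq\operatorname{diag}(\lambda_{\theta_i(t)})$.
When all links are classified correctly, \eqref{eq:res} produces the \emph{clean trajectory}
\begin{equation}\label{eq:clean}
x_{t+1}=\Lambda_tx_0+(I-\Lambda_t)Wx_t.
\end{equation}
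For any trajectory, we write $b_t\doteq v^\top x_t-x^*$ for its bias and $e_t\doteq\|x_t-x^*\one\|$ for its deviation, so that $|b_t|\le e_t\le1$.

The \emph{extremal trajectory of $A$} is the clean trajectory from $x_0=\one_A$ in which the agents in $A$ use $\lbar_t$ and the others use $\lbar_t-\omega_t$.
It is produced by clocks that read the first maximizer, respectively the first minimizer, of the schedule on $[t,t+\Delta]$.
These clocks are nondecreasing.
Indeed, if $\theta_i(t+1)<\theta_i(t)$, both indices lie in both intervals and carry the same value, contradicting the choice of $\theta_i(t)$.
For a nonincreasing schedule, the constant offsets $0$ and $\Delta$ produce the same trajectory.

\begin{lemma}[Bias]\label{lem:bias}
Let $\phi\doteq\vmin/(2(\dmax+1))$. Every clean trajectory satisfies
\begin{equation}\label{eq:crude}
|b_{t+1}|\le(1-\lbar_t)|b_t|+\omega_t.
\end{equation}
If $x_0=\one_A$, it also satisfies
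\begin{equation}\label{eq:up}
|b_{t+1}|\le(1-\lbar_t)|b_t|+(\kappa_A+e_t)\omega_t.
\end{equation}
The extremal trajectory of $A$ satisfies $b_t\ge0$ and
\begin{equation}\label{eq:low}
b_{t+1}\ge(1-\lbar_t)b_t+\max\{\phi,\kappa_A-e_t\}\,\omega_t.
\end{equation}
\end{lemma}
\begin{proof}
Let $d_i\doteq\lbar_t-\lambda_{\theta_i(t)}\in[0,\omega_t]$. From~\eqref{eq:clean},
\begin{equation}\label{eq:identity}
b_{t+1}=(1-\lbar_t)b_t+\sum_iv_id_i\big([Wx_t]_i-x^i_0\big),
\end{equation}
which gives~\eqref{eq:crude}.
For $x_0=\one_A$, the sum is within $e_t\omega_t$ of
\[
v(A)\sum_{i\notin A}v_id_i-(1-v(A))\sum_{i\in A}v_id_i.
\]
This is a difference of two numbers in $[0,\kappa_A\omega_t]$, and it equals $\kappa_A\omega_t$ on the extremal trajectory.
This proves~\eqref{eq:up} and the part of~\eqref{eq:low} with $\kappa_A-e_t$.

On the extremal trajectory, the sum in~\eqref{eq:identity} is $\omega_tF_t$, where
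\[
F_t\doteq\sum_{i\notin A}v_i[Wx_t]_i=b_t+\sum_{i\in A}v_i(1-[Wx_t]_i).
\]
Since $F_t\ge0$ and $b_0=0$, we have $b_t\ge0$ for all $t$.
Choose $i\notin A$ and $j\in A$ with $W_{ij}>0$.
The two expressions give $F_t\ge v_iW_{ij}x^j_t$ and $F_t\ge v_jW_{jj}(1-x^j_t)$.
One of $x^j_t$ and $1-x^j_t$ is at least $1/2$, so $F_t\ge\phi$.
\end{proof}

\begin{lemma}[Disagreement]\label{lem:dis}
There are $K>0$ and $\rho\in(0,1)$, depending only on $W$, such that every clean trajectory satisfies, for $s\le t$,
\begin{multline*}
\|x_t-(x^*+b_t)\one-\ell_tZx_0\|\\
\le K\Big(\rho^{t-s}+\sum_{k=s}^{t-1}\rho^{t-k}(\omega_k+\ell_k^2)\Big).
\end{multline*}
\end{lemma}
\begin{proof}
The vector on the left is $y_t\doteq Px_t-\ell_tZx_0$, which is uniformly bounded.
Using $PW=WP$ and $Z=P+WZ$, we get
\begin{multline*}
y_{t+1}=(1-\ell_t)Wy_t+(\ell_t-\ell_{t+1})Zx_0-\ell_t^2WZx_0\\
+P(\Lambda_t-\ell_tI)(x_0-Wx_t).
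\end{multline*}
The last three terms have norm $O(\omega_t+\ell_t^2)$.
They and $y_t$ lie in the range of $P$.
As $W$ is primitive, $\|W^kP\|=O(\rho^k)$ for some $\rho\in(0,1)$.
Iterating from $s$ proves the claim.
\end{proof}

Thus every change of the schedule can create bias, and only later anchoring removes it.
Anchoring, in turn, creates disagreement.

\subsection{Time Lost to Trust Errors}

The schedule $\lambda_t\equiv0$ is immune to clock errors.
We now show that trust errors rule it out: a settled schedule must erase the effect of roughly the first $T_\delta$ rounds.

Fix a link that attains the minimum in the definition of $J$.
Let $E_k$ be the event that this link is misclassified exactly in rounds $0,\dots,k-1$ and that no other link is ever misclassified.

\begin{lemma}[Late misclassifications]\label{lem:late}
We have $p_0\doteq\pr{E_0}>0$. For fixed $0<u<u'$ and $n\to\infty$,
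\[
\mathbb P\Big[\bigcup_{un\le k\le u'n}E_k\Big]\ge\e^{-Jun-o(n)}.
\]
\end{lemma}
\begin{proof}
On each link, let $\xi_t\doteq\pm(\alpha_{ij}(t)-1/2)$, with the sign that makes the mean positive, and let $S_k\doteq\xi_0+\dots+\xi_{k-1}$.
The classification in round $t$ is right if $S_{t+1}>0$ and wrong if $S_{t+1}<0$.
A random walk with positive drift is positive at all times $k\ge1$ with positive probability.
By independence, $p_0>0$.

Consider the chosen link, and let $k\doteq\lceil un\rceil$ and $\sigma>0$.
Cram\'er's theorem~\cite[Theorem~2.2.3]{dembo} states that $\liminf_kk^{-1}\ln\pr{S_k/k\in O}\ge-\inf_OH$ for open sets $O$, where $H$ is the Legendre transform of the logarithmic moment generating function of $\xi_0$.
Since $\xi_0$ takes both signs, $H$ is continuous at $0$, and $H(0)=J$. Hence
\[
\pr{-\sigma k<S_k<0}\ge\e^{-Jk-o(k)}.
\]
We next use the cyclic-shift argument of~\cite{spitzer}.
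If $S_k<0$, the cyclic shift of $(\xi_0,\dots,\xi_{k-1})$ that starts at the last maximizer of $S_0,\dots,S_{k-1}$ has all partial sums negative.
So the further requirement $S_1,\dots,S_k<0$ costs at most a factor $k$ in probability.

Choose $a>0$ with $p\doteq\pr{\xi_0\ge a}>0$, and let $m\doteq\lceil\sigma k/a\rceil$.
With probability $p^m$, the next $m$ increments are all at least $a$, so the walk increases strictly to a positive value.
With probability at least $p_0$, it then stays positive and no other link is ever misclassified.
In that case $E_{k'}$ occurs for some $k\le k'\le k+m$, and $k+m\le u'n$ for small $\sigma$ and large $n$.
Letting $\sigma\to0$ after $n\to\infty$ proves the bound.
\end{proof}

Let $\Phi$ be the averaging step when only the chosen link is misclassified and malicious agents send the value $1$.
It is an affine, nonexpansive map of $[0,1]^L$ into itself.
There is an initial state $x_0$ such that
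\begin{equation}\label{eq:g}
g_j\doteq v^\top\Phi^j(x_0)-v^\top x_0\longrightarrow g\ne0\quad\text{as }j\to\infty.
\end{equation}
If the sender on the link is malicious, take $x_0=0$.
The linear part of $\Phi$ is then irreducible and substochastic with one row sum below one, so $\Phi^j(0)$ tends to the fixed point $\one$.
If the sender is legitimate, $\Phi$ is a stochastic matrix with positive diagonal, so its powers converge to some $\Phi^\infty$.
It differs from $W$ in exactly one row, so $v^\top\Phi\ne v^\top$.
Since $\Phi^\infty\Phi=\Phi^\infty$, also $v^\top\Phi^\infty\ne v^\top$, and some coordinate vector $x_0$ satisfies~\eqref{eq:g}.

\begin{lemma}[Forced forgetting]\label{lem:forget}
Let a schedule be $(\epsilon,\delta)$-settled at $T$, with $\delta<p_0$.

(i) For $t\ge T$, every clean trajectory has $e_t\le\nu$, and $\lambda_t\le2\nu/\vmin$.

(ii) Fix $u\in(0,1)$ and let $s_0\doteq\lfloor uT_\delta\rfloor$.
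Along any sequence of such schedules with $\epsilon,\delta\to0$, we have $\prod_{t=s_0}^{T-1}(1-\lambda_t)\to0$.
\end{lemma}
\begin{proof}
(i) A clean trajectory is deterministic, and~\eqref{eq:res} follows it on $E_0$.
Since $p_0>\delta$, it must have $e_t\le\nu$ for $t\ge T$.
With exact clocks and $x_0=\one_{\{i\}}$, row $i$ of~\eqref{eq:clean} gives $\lambda_t(1-v_i)\le e_{t+1}+e_t\le2\nu$, and $1-v_i\ge\vmin$.

(ii) Suppose that the product is at least $\pi>0$ along a subsequence.
Then $\sum_{t=s_0}^{T-1}\lambda_t\le\ln(1/\pi)$.
Use exact clocks, and the initial state and messages of~\eqref{eq:g}.
Fix $m\ge1$ such that $|g_j-g|\le|g|/4$ for $j\ge m$.
Call an integer $k\ge s_0+m$ \emph{good} if $\sum_{t=k-m}^{k-1}\lambda_t\le|g|/8$.
By (i), the terms with $t\ge T$ contribute at most $|g|/16$ to this sum when $\nu$ is small.
Hence at most $B\doteq\lceil16m\ln(1/\pi)/|g|\rceil$ integers $k\ge s_0+m$ are not good.

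On $E_k$, the state $x_k$ is a convex combination of the points $\Phi^j(x_0)$, and those with $j<m$ have total weight $1-\prod_{t=k-m}^{k-1}(1-\lambda_t)$.
For good $k$, this gives $|b_k-g|\le|g|/4+2|g|/8=|g|/2$.
From round $k$ on, $b_{t+1}=(1-\lambda_t)b_t$.
Therefore $|b_{\max\{k,T\}}|\ge\pi|g|/2>\nu$, and the accuracy requirement fails on $E_k$.

Fix $B+1$ disjoint nondegenerate closed intervals in $(u,1)$ and dilate them by $T_\delta$.
For small $\delta$, all integers in one of them are good.
By Lemma~\ref{lem:late}, the failure probability then exceeds $\e^{-JT_\delta}=\delta$, a contradiction.
\end{proof}

\subsection{Time Lost to Clock Errors}

The next lemma says that $\tau$ grows by at most one per round, whatever the schedule does.
We use it as a verification function, in the manner of dynamic programming.

\begin{lemma}[Potential]\label{lem:pot}
For $q>0$ and $r,r'\ge0$,
\begin{gather}
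\tau\big(\e^{-r}q+|r'-r|,\,r'\big)\le\tau(q,r)+1,\label{eq:pot}\\
4/(q+r)\le\tau(q,r)\le4/q.\label{eq:taubounds}
\end{gather}
\end{lemma}
\begin{proof}
For $r\le q$, both partial derivatives of $\tau$ equal $-4/(q+r)^2$. For $r\ge q$,
\[
\partial_q\tau=-\frac1{qr},\qquad\partial_r\tau=-\frac{1+\ln(r/q)}{r^2}.
\]
The values and derivatives agree at $r=q$, so $\tau$ is continuously differentiable.
From $4qr\le(q+r)^2$ and $1+\ln y\le y$, we obtain
\[
-qr\,\partial_q\tau\le1,\qquad\partial_q\tau+|\partial_r\tau|\le0.
\]
By the first inequality, $\tau$ grows by at most one along the path $(\e^{-r\sigma}q,r)$, $0\le\sigma\le1$.
By the second, it does not grow along the segment from $(\e^{-r}q,r)$ to $(\e^{-r}q+|r'-r|,r')$.
This proves~\eqref{eq:pot}.
The upper bound in~\eqref{eq:taubounds} holds because $\partial_r\tau<0$.
The lower bound follows from $\ln y\ge2(y-1)/(y+1)$ for $y\ge1$.
\end{proof}

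\begin{lemma}[Lower bound]\label{lem:lower}
As $\epsilon,\delta\to0$, any schedule that is $(\epsilon,\delta)$-settled at $T$ has $T\ge(1-o(1))(T_\delta+C_\Delta/\nu)$.
\end{lemma}
\begin{proof}
Fix $u\in(0,1)$ and $\zeta\in(0,1/2)$.
Constants in this proof may depend on $\zeta$.
Let $R\doteq\lceil\nu^{-1/2}\rceil$ and $T_1\doteq T+R$.
Let $s$ be the largest index with $\Pi(s,T_1)<\zeta$.
Since $\lbar_t\ge\lambda_t$, Lemma~\ref{lem:forget}(ii) shows that, for small $\epsilon$ and $\delta$, this index exists and $s\ge\lfloor uT_\delta\rfloor$.

\myParagraph{The schedule is small from $s$ on}
Consider the extremal trajectory of any set $A$.
We have $\Pi(t,T_1)\ge\zeta$ for $t>s$, and $b_{T_1}\le\nu$.
Iterating~\eqref{eq:low} gives
\begin{equation}\label{eq:apriori}
\sum_{t=s}^{T_1-1}\omega_t\le\frac{\nu}{\phi\zeta},\qquad0\le b_t\le\frac\nu\zeta\quad(s<t\le T_1).
\end{equation}
With~\eqref{eq:var} and Lemma~\ref{lem:forget}(i), this shows that $\lambda_t$, $\lbar_t$, and $\ell_t$ are $O(\nu)$ uniformly in $t\ge s$.
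Since $\Pi(s,T_1)<1/2$, it follows that $T_1-s=\Omega(1/\nu)$.
In particular, $s'\doteq s+R<T$.
As $\rho^R=o(\nu)$, Lemma~\ref{lem:dis} gives $e_t=O(\nu)$ for $s'\le t\le T_1$.

\myParagraph{The terminal constraint}
By~\eqref{eq:apriori}, the quantities $\sum_{k=s}^{t-1}\rho^{t-k}\omega_k$ add up to $O(\nu)$ over $T\le t\le T_1$.
Choose $T'\in[T,T_1]$ at which this quantity is $O(\nu/R)$.
The choice does not depend on $A$.
Lemma~\ref{lem:dis} and $e_{T'}\le\nu$ yield $b_{T'}+z_A\ell_{T'}\le\nu+o(\nu)$.
We bound $b_{T'}$ from below by iterating~\eqref{eq:low} from $s'$, where the terms $e_t\omega_t$ add up to $O(\nu^2)$.
Thus, for every $A$,
\begin{equation}\label{eq:terminal}
\kappa_A\sum_{t=s'}^{T'-1}\Pi(t+1,T')\omega_t+z_A\ell_{T'}\le\nu+o(\nu).
\end{equation}

\myParagraph{Counting rounds}
For $k\ge s$, we have $|\ln(1-\lbar_k)+\ell_k|\le\omega_k+\lbar_k^2$.
Also, $\sum_{k=s+1}^{T_1-1}\lbar_k\le\ln(1/\zeta)$.
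Hence, uniformly in $s'\le t\le T'$,
\begin{equation}\label{eq:discount}
\exp\Big(-\sum_{k=t}^{T'-1}\ell_k\Big)=(1+O(\nu))\,\Pi(t,T').
\end{equation}
Moreover, $\Pi(s',T')\le\zeta+o(1)$, because this product omits at most $2R$ factors $1-O(\nu)$ from $\Pi(s,T_1)$.
Define
\[
q_{s'}\doteq\nu/\sqrt\zeta,\qquad q_{t+1}\doteq\e^{-\ell_t}q_t+|\ell_{t+1}-\ell_t|.
\]
By~\eqref{eq:var} and~\eqref{eq:discount},
\[
q_{T'}\le(1+o(1))\Big(\sqrt\zeta\,\nu+\frac1\Delta\sum_{t=s'}^{T'-1}\Pi(t+1,T')\omega_t\Big).
\]
Then~\eqref{eq:terminal} gives $G(q_{T'},\ell_{T'})\le(1+\Delta\sqrt\zeta+o(1))\nu$.
By Lemma~\ref{lem:pot} and the definition of $C_\Delta$,
\begin{align*}
T'-s'&\ge\tau(q_{T'},\ell_{T'})-\tau(q_{s'},\ell_{s'})\\
&\ge\frac1\nu\Big(\frac{C_\Delta}{1+\Delta\sqrt\zeta+o(1)}-4\sqrt\zeta\Big).
\end{align*}
Finally, $T\ge T'-R=s+(T'-s')$.
Note that $C_\Delta>0$, by~\eqref{eq:taubounds} and $G(q,r)\ge\max\{\Delta\kappa q,zr\}$.
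The claim follows by letting $u\to1$ and $\zeta\to0$ after $\epsilon,\delta\to0$.
\end{proof}

\subsection{A Matching Schedule}

Fix $q>0$ and $r\ge0$.
Let $h\doteq\max\{r,(q+r)/2\}$ and $N\doteq\lfloor2/(h\nu)\rfloor$.
In this subsection, we index all sequences by $n\doteq t-T_0-\Delta$, with $T_0$ as in~\eqref{eq:T0}.
For small $\nu$, consider the nonincreasing schedule
\begin{equation}\label{eq:schedule}
\lambda_n=\begin{cases}1&\text{if }n\le2,\\2/n&\text{if }2<n\le N,\\r\nu\,\e^{-\nu^2(n-N)}&\text{if }n>N.\end{cases}
\end{equation}
The slow final decay serves only to make the schedule vanish, so that the agents eventually agree.

\begin{lemma}[Upper bound]\label{lem:upper}
If $G(q,r)<1$ and $\nu$ is small enough, then~\eqref{eq:schedule} is $(\epsilon,\delta)$-settled at a time $T_\delta+\tau(q,r)/\nu+O(\nu^{-1/2})$.
\end{lemma}
\begin{proof}
Before round $T_0$, all agents use the value $1$, so their weights are irrelevant.
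By~\eqref{eq:T0}, the trajectory is clean with probability at least $1-\delta$.
The deviation of a clean trajectory is convex in $x_0$ and is zero for $x_0\in\{0,\one\}$.
It therefore suffices to treat $x_0=\one_A$, with arbitrary clocks.

\myParagraph{Discounted variation}
Here $\lbar_n=\lambda_n$ and $\omega_n=\lambda_n-\lambda_{n+\Delta}$.
Let $U_n\doteq\sum_{k=2}^{n-1}\Pi(k+1,n)\omega_k$.
Since $\lambda_2=1$, \eqref{eq:crude} gives $|b_n|\le U_n$ for $n\ge3$.
For $2\le k<n\le N+1$,
\begin{equation}\label{eq:pi}
\Pi(k+1,n)=\frac{k(k-1)}{(n-1)(n-2)}.
\end{equation}
Let $D\doteq2/N-\lambda_{N+\Delta}=(h-r)\nu+O(\nu^2)$.
For $2\le k\le N$, we have $\omega_k\le2\Delta/k^2$ if $k\le N-\Delta$, and $\omega_k\le2\Delta/k^2+D$ otherwise.
Therefore
\begin{equation}\label{eq:U}
U_n\le\frac{2\Delta}{n-1}+\Delta D,\qquad3\le n\le N+1.
\end{equation}
Since $2h-r=\max\{q,r\}$, we get $U_{N+1}\le\Delta\max\{q,r\}\nu+O(\nu^2)$.
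For $n>N$, we have $\omega_n\le\Delta\nu^2\lambda_n$, and thus
\[
U_n\le\Pi(N+1,n)U_{N+1}+\Delta\nu^2.
\]
Let $R\doteq\lceil\nu^{-1/2}\rceil$, and from now on let $n\ge\tau(q,r)/\nu+R$.
Then $n\ge N+R$.
If $r>q$, also $n-N\ge\ln(r/q)/(r\nu)+R$, so $\Pi(N+1,n)\le q/r+o(1)$.
Whether or not $r>q$, we obtain $U_n\le\Delta q\nu+o(\nu)$ uniformly in $n$.

\myParagraph{Deviation}
The bounds above give $|b_k|=O(1/R)$ for $k\ge R$.
Lemma~\ref{lem:dis} with $s=\lceil R/2\rceil$ then gives $e_k=o(1)$ uniformly in $k\ge R$.
By~\eqref{eq:pi}, the terms with $k<R$ contribute $O(R/N^2)=o(\nu)$ to $U_n$.
Iterating~\eqref{eq:up} now yields
\[
|b_n|\le(\kappa_A+o(1))U_n+o(\nu)\le\Delta\kappa_Aq\nu+o(\nu).
\]
Lemma~\ref{lem:dis} with $s=N+1$ gives $x_n-x^*\one=b_n\one+\ell_nZ\one_A+o(\nu)$, where $\ell_n\le r\nu$.
The complement $A^c$ has $Z\one_{A^c}=-Z\one_A$ and $\kappa_{A^c}=\kappa_A$, so $\|Z\one_A\|=\max\{z_A,z_{A^c}\}$.
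Hence $e_n\le G(q,r)\nu+o(\nu)\le\nu$.
\end{proof}

\begin{rem}[A guarantee free of network constants]
Take $r=0$ and any $N\ge2$ in~\eqref{eq:schedule}.
Then~\eqref{eq:U} gives $U_{N+1}\le4\Delta/N$, and afterwards the clean trajectory is a nominal consensus iteration.
In the original units, the steady-state deviation is at most $8\eta\Delta/N$ with probability at least $1-\delta$.
The network enters only through $T_0$.
\end{rem}

\subsection{Optimal Settling Time}

Let $f_A\doteq\sum_{i\in A,\,j\notin A}v_iW_{ij}$ be the stationary flow out of $A$.

\begin{thm}[Optimal settling time]\label{thm:main}
Fix $\eta$, $\Delta\ge1$, and a network and trust statistics that satisfy Assumptions~\ref{ass:net} and~\ref{ass:trust}.
As $\epsilon\to0$ and $\delta\to0$, at any relative speed,
\[
T^*(\epsilon,\delta)=(1+o(1))\left(\frac{\ln(1/\delta)}{J}+\frac{2\eta C_\Delta}{\epsilon}\right).
\]
The same holds if only nonincreasing schedules and constant offsets are allowed. Moreover:

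(i) $0<C_\Delta\le4\kappa\Delta$, with $C_\Delta=4\kappa\Delta$ if some $A$ has $\kappa_A=\kappa$ and $2\Delta f_A\le1$. In particular, $C_1=4\kappa$.

(ii) $C_\Delta=(1+o(1))\,z\ln\Delta$ as $\Delta\to\infty$.
\end{thm}
\begin{proof}
The functions $G$ and $\tau$ are homogeneous of degrees $1$ and $-1$.
So there are pairs with $G(q,r)<1$ and $\tau(q,r)$ arbitrarily close to $C_\Delta$, and the formula follows from Lemmas~\ref{lem:lower} and~\ref{lem:upper}.
The schedule~\eqref{eq:schedule} is nonincreasing, and the lower bound uses only exact clocks and extremal trajectories.
This proves the restricted version.

(i) Positivity was shown above, and $r=0$ gives the upper bound.
By stationarity, $f_A=f_{A^c}\le\min\{v(A),v(A^c)\}\le1/2$.
The vector $y\doteq Z\one_A$ satisfies $y-Wy=\one_A-v(A)\one$.
Multiplying row $i$ by $v_i$ and summing over $A$ gives
\begin{align*}
\kappa_A&=\sum_{i\notin A,\,j\in A}v_iW_{ij}y_j-\sum_{i\in A,\,j\notin A}v_iW_{ij}y_j\\
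&\le f_A(z_A+z_{A^c}).
\end{align*}
Under the stated condition, $z_A$ or $z_{A^c}$ is therefore at least $\Delta\kappa$.
Then $G(q,r)\ge\Delta\kappa(q+r)$, and~\eqref{eq:taubounds} gives $C_\Delta\ge4\kappa\Delta$.
For $\Delta=1$, the condition always holds.

(ii) Taking $r=1$ and $q=1/(\Delta\ln\Delta)$ gives the upper bound.
For the lower bound, let $\Delta$ be large.
If $r/q\ge\Delta/\ln^2\Delta$, then $G\ge zr$ gives $\tau G\ge z\ln(\Delta/\ln^2\Delta)$.
Otherwise, $G\ge\Delta\kappa q$ and~\eqref{eq:taubounds} give $\tau G\ge2\kappa\ln^2\Delta$.
\end{proof}

In the optimal design~\eqref{eq:schedule}, the trust statistics set only the length of the window.
The decay is set by the accuracy, the clock error, and the network.
Under the condition in (i), it is optimal to follow $2/n$ for about $8\eta\kappa\Delta/\epsilon$ rounds and then remove the anchor at once.
For large $\Delta$, it is better to hold a small anchor that erases the bias, at the cost of some disagreement.

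The order $1/\epsilon$ survives two changes that favor the designer.

\begin{thm}[Individual schedules and constant offsets]\label{thm:variants}
Under Assumptions~\ref{ass:net} and~\ref{ass:trust}, there are $c_0,\delta_0>0$ such that, for $\delta<\delta_0$ and small $\epsilon$, being $(\epsilon,\delta)$-settled at $T$ requires $T\ge c_0\eta/\epsilon$ in each of the following cases.

(a) Each agent $i$ has its own schedule $\lambda^i_t$, and all clocks with $\theta_i(t)\in\{t,t+1\}$ are allowed.

(b) The schedule is shared but arbitrary, the graph induced by $\leg$ is complete, and only the constant offsets $0$ and $1$ are allowed.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:late} and~\eqref{eq:g}, there is $k$ with $\pr{E_k}>0$ and $g_k\ne0$.
Let $\delta_0\doteq\min\{p_0,\pr{E_k}\}$ and $a\doteq\min\{|g_k|/2,\vmin/4\}$, and let $\nu<a$.
Since $k$ is fixed and $\epsilon$ is small, we may replace $T$ by $\max\{T,k\}$.
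Put $\sigma_t\doteq\sum_i\lambda^i_t$, where $\lambda^i_t=\lambda_t$ in case (b).

With exact clocks, anchoring moves the state by at most $\sigma_t$ in round $t$, and averaging is nonexpansive.
On $E_k$, with the data of~\eqref{eq:g}, we thus have $|b_T-g_k|\le\sum_{t<T}\sigma_t$.
Since $\pr{E_k}>\delta$, it follows that $\sum_{t<T}\sigma_t\ge|g_k|-\nu>a$.
Let $s$ be the largest index with
\begin{equation}\label{eq:mass}
\sum_{t=s}^T\sigma_t>a.
\end{equation}
As in Lemma~\ref{lem:forget}(i), all clean trajectories with allowed clocks have $e_T\le\nu$, and $\lambda^i_T\le2\nu/\vmin$.

(a) Fix $i$ and $x_0=\one_{\{i\}}$.
Let $x_t$ be the clean trajectory in which all clocks read $t+1$.
Let $x'_t$, with matrices $\Lambda'_t$, be the one in which agent $i$ instead uses $\max\{\lambda^i_t,\lambda^i_{t+1}\}$.
Their difference $y_t\doteq x'_t-x_t$ satisfies
\[
y_{t+1}=(I-\Lambda'_t)Wy_t+(\lambda^i_t-\lambda^i_{t+1})_+(1-[Wx_t]_i)\one_{\{i\}},
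\]
so $y_t\ge0$.
For $s\le t\le T$, maximality of $s$ gives $v^\top x_t\le v^\top x_T+a\le v_i+\vmin/2$.
For a legitimate neighbor $j$ of $i$, this implies $v_i(1-x^i_t)+v_j(1-x^j_t)\ge\vmin/2$, and hence $1-[Wx_t]_i\ge\phi$.
Also, $\sum_{t=s+1}^{T-1}\|\Lambda'_t\|\le2a\le1/2$. Therefore
\[
2\nu\ge v^\top y_T\ge\frac{\vmin\phi}2\sum_{t=s}^{T-1}(\lambda^i_t-\lambda^i_{t+1})_+.
\]
Thus $\lambda^i_t=O(\nu)$ for all $i$ and $s\le t\le T$, and~\eqref{eq:mass} gives $T=\Omega(1/\nu)$.

(b) Let $p\doteq1/L$, so that $W=p\one\one^\top$.
Take $x_0=\one_{\{i\}}$, and let agent $i$ read $t$ while the others read $t+1$.
With $\mu_t\doteq p\lambda_t+(1-p)\lambda_{t+1}$, the clean trajectory obeys
\[
b_{t+1}=(1-\mu_t)b_t+p(1-p)(\lambda_t-\lambda_{t+1}).
\]
Hence $\psi_t\doteq\lambda_t+b_t/(p(1-p))$ satisfies $\psi_0\ge0$ and $\psi_{t+1}=(1-\mu_t)\psi_t+\mu_t\lambda_t$.
Since $\sum_{t=s+1}^{T-1}\mu_t\le1/2$, the Cauchy--Schwarz inequality and~\eqref{eq:mass} give, for small $\nu$,
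\[
\psi_T\ge\frac p2\sum_{t=s}^{T-1}\lambda_t^2\ge\frac{p\,(a/L-\lambda_T)^2}{2T}.
\]
As $\psi_T=O(\nu)$, again $T=\Omega(1/\nu)$.
\end{proof}

\section{Examples}\label{sec:examples}

We first apply the analysis to the designs of~\cite{yemini} and~\cite{source}, in the original units.

\begin{corollary}[Earlier schedules]
Under Assumptions~\ref{ass:net} and~\ref{ass:trust}, there are constant offsets and initial states for which the following holds with probability at least $p_0$.

(i) For a window of any length $T_{\mathrm w}\ge1$, that is, $\lambda_t=1$ for $t<T_{\mathrm w}$ and $\lambda_t=0$ afterwards, the deviation is at least $2\eta\phi$ for all $t\ge T_{\mathrm w}$.

(ii) For $\lambda_t=c\e^{-\gamma t}$, the deviation is at least $2\eta\phi c(1-\e^{-\gamma\Delta})$ for all $t\ge1$.

Consequently, for $\delta<p_0$ and small $\epsilon$, no window ever settles.
For fixed $c\in(0,1)$, the exponential schedule needs $\Omega(\epsilon^{-1}\ln(1/\epsilon))$ rounds, however $\gamma>0$ is tuned.
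\end{corollary}
\begin{proof}
Apply~\eqref{eq:low} to any extremal trajectory.
In (i), $\omega_{T_{\mathrm w}-1}=1$ and $\lbar_t=0$ for $t\ge T_{\mathrm w}$.
In (ii), $\omega_t=(1-\e^{-\gamma\Delta})\lbar_t$, so $b_t\ge\phi(1-\e^{-\gamma\Delta})(1-\Pi(0,t))$, and $\Pi(0,t)\le1-c$.
Settling therefore forces $\gamma=O(\nu)$, while Lemma~\ref{lem:forget}(i) forces $c\e^{-\gamma T}\le2\nu/\vmin$.
\end{proof}

\myParagraph{Ring}
Let the legitimate agents form an undirected ring of even length $L\ge4$.
A half ring has $\kappa_A=1/4$ and $f_A=2/(3L)$.
For $\Delta\le3L/4$, we get $C_\Delta=\Delta$, so the optimal settling time is asymptotic to $\ln(1/\delta)/J+2\eta\Delta/\epsilon$.

\myParagraph{Two Agents}
For $L=2$, we have $Z=P$, $f_A=1/4$, and $G(q,r)=\Delta q/4+r/2$.
Thus $C_\Delta=\Delta$ for $\Delta\le2$.
For $\Delta>2$, the choice $r=q$ gives $C_\Delta\le1+\Delta/2<\Delta$.
The condition in Theorem~\ref{thm:main}(i) is therefore sharp on this network.

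\section{Conclusions}

We determined the asymptotically optimal settling time of trust-based consensus with a shared confidence schedule, on a fixed strongly connected network with bounded clock errors.
Trust errors cost $\ln(1/\delta)/J$ rounds, clock errors cost $2\eta C_\Delta/\epsilon$ rounds, and to leading order no schedule can overlap the two.
A window followed by a suitably stopped decay $2/t$ attains their sum.
For nonmonotone schedules facing only constant offsets, we proved the order $1/\epsilon$ on complete graphs.
Other graphs and the exact constant remain open in that case.

\begin{thebibliography}{13}

\bibitem{leblanc}
H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~4, pp.~766--781, 2013.

\bibitem{yemini}
M.~Yemini, A.~Nedi\'c, A.~J. Goldsmith, and S.~Gil, ``Characterizing trust and resilience in distributed consensus for cyberphysical systems,'' \emph{IEEE Trans. Robot.}, vol.~38, no.~1, pp.~71--91, 2022.

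\bibitem{source}
L.~Ballotta and M.~Yemini, ``The role of confidence for trust-based resilient consensus,'' in \emph{Proc. American Control Conf.}, 2024, pp.~2822--2829. Extended version: arXiv:2404.07838.

\bibitem{fj}
N.~E. Friedkin and E.~C. Johnsen, ``Social influence and opinions,'' \emph{J. Math. Sociol.}, vol.~15, no.~3--4, pp.~193--206, 1990.

\bibitem{journal}
L.~Ballotta, \'A.~V\'ek\'assy, S.~Gil, and M.~Yemini, ``Confidence boosts trust-based resilience in cooperative multi-robot systems,'' arXiv:2506.08807, 2025.

\bibitem{lundelius}
J.~Lundelius and N.~Lynch, ``An upper and lower bound for clock synchronization,'' \emph{Inform. Control}, vol.~62, pp.~190--204, 1984.

\bibitem{diminishing}
L.~Ballotta, \'A.~V\'ek\'assy, S.~Gil, and M.~Yemini, ``Friedkin-Johnsen model with diminishing competition,'' arXiv:2409.12601, 2024.

\bibitem{borkar}
V.~S. Borkar, ``Asynchronous stochastic approximations,'' \emph{SIAM J. Control Optim.}, vol.~36, no.~3, pp.~840--851, 1998.

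\bibitem{halpern}
B.~Halpern, ``Fixed points of nonexpanding maps,'' \emph{Bull. Amer. Math. Soc.}, vol.~73, pp.~957--961, 1967.

\bibitem{sabach}
S.~Sabach and S.~Shtern, ``A first order method for solving convex bilevel optimization problems,'' \emph{SIAM J. Optim.}, vol.~27, no.~2, pp.~640--660, 2017.

\bibitem{hadjicostis}
C.~N. Hadjicostis and A.~D. Dom\'inguez-Garc\'ia, ``Trustworthy distributed average consensus,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2022.

\bibitem{dembo}
A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd~ed. Springer, 1998.

\bibitem{spitzer}
F.~Spitzer, ``A combinatorial lemma and its application to probability theory,'' \emph{Trans. Amer. Math. Soc.}, vol.~82, pp.~323--339, 1956.

\end{thebibliography}
\end{document}
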